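# A Route Thinning Algorithm for Equilibrium Single Commodity Trade Flows in Almost Quadratic Time

Claude

*Autonomous unpublished manuscript*

For $N$ regions with linear supply and demand curves and nonnegative linear transportation costs, an exact trade equilibrium can be computed by a randomized algorithm in an expected $N^{2+o(1)}$ arithmetic operations. The algorithm is strongly polynomial, its answer is always correct, and the exponent 2 cannot be lowered. If all routes are present and the costs obey the triangle inequality, the same bound suffices to construct a run of Glassey's tree growing algorithm with at most $N-1$ cycles.

*Key words:* Network Flows, Spatial Price Equilibrium, Quadratic Programming, Strongly Polynomial Algorithms.

## 1. Introduction

A commodity is traded among $N$ regional markets. The price in each market falls linearly with net imports, and traders ship the commodity until no route offers a profit. Samuelson [15] recognized the resulting equilibrium as the solution of an optimization problem, and Takayama and Judge [17] treated the linear case by quadratic programming. Glassey [10] gave an algorithm that grows a forest of trade routes. His main theorem says that it stops after finitely many operations, but gives no polynomial bound.

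Végh [18] later solved separable convex quadratic flow problems with $m$ arcs in $O(m^4\log m)$ operations, and Cui, Li and Miao [8] extended strong polynomiality to other small integer constraint matrices. The bipartite form of the model is known as unbalanced optimal transport with quadratic penalties. For that form, Agazzotti, Chambolle and Royer [1] give a pseudopolynomial simplex method and quote $O(N^5\log^2N)$ from Végh's work. The almost linear time convex flow algorithm of Chen et al. [6] is approximate, and its running time depends on the accuracy and on the size of the data. Even when net imports are prescribed, Orlin's algorithm [14] takes $O(N^3\log N)$ operations.

We show that an expected $N^{2+o(1)}$ operations suffice for the exact quadratic problem, whatever the size of the data. Sections 3 and 4 improve a given price vector in time almost linear in the size of the network, using published results stated in Section 3. Section 5 arranges for nearly all of these improvements to take place on sparse networks. Section 6 returns to tree growing.

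## 2. Equilibrium conditions

The data are rational numbers $a_i$ and $b_i>0$ for each region, and $c_e\ge0$ for each route $e=(i,j)$. The routes may be any set of ordered pairs of distinct regions. Put $\beta_i=1/b_i$, and call

$$s_e(p)=p_i+c_e-p_j$$

the *slack* of $e$ at prices $p$. A route of zero slack is *tight*. Prices $p$ and flows $x\ge0$, with net imports $y$, are an equilibrium if

$$p_i=a_i-b_iy_i,\qquad s_e(p)\ge0,\qquad x_es_e(p)=0\qquad\text{for all } i,e. \tag{1}$$

These are the optimality conditions of

$$\text{(D):}\qquad \text{minimize}\ \sum_i\tfrac12\beta_i(p_i-a_i)^2\quad\text{subject to } s_e(p)\ge0\ \text{ for all } e.$$

Thus the equilibrium prices $p^*$ exist and are unique. Write $s_e^*=s_e(p^*)$.

We count arithmetic operations and comparisons on rationals, ordinary operations on words of $O(\log N)$ bits, and random bits. Norms are maximum norms, and $y(S)$ means $\sum_{i\in S}y_i$. We assume $N$ is large, since bounded $N$ can be handled by enumerating forests.

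We shall also use auxiliary *networks* on the same regions, with parallel routes, loops and negative costs allowed. Some of their routes are represented by *hubs*. A hub is an extra node with arcs from a nonempty set of regions and arcs to another such set. It stands for all routes $i\to\text{hub}\to j$, each costing the sum of its two arc costs. An ordinary route is a single arc. The *size* of a network is its number of nodes and arcs.

Call $p$ an *$(\varepsilon,\eta)$-equilibrium* of a network if all route slacks are at least $-\varepsilon$, and some flow on the routes of slack at most $\varepsilon$ satisfies $|p_i-a_i+b_iy_i|\le\eta$ for all $i$. When $\eta=\varepsilon$ we say *$\varepsilon$-equilibrium*. If $p$ is an $\varepsilon$-equilibrium, any $p'$ is an $(\varepsilon+2\|p-p'\|)$-equilibrium.

**Lemma 1.** *If $p$ is an $(\varepsilon,\eta)$-equilibrium and $p'$ an $(\varepsilon',\eta')$-equilibrium of the same network, then*

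$$\|p-p'\|\le(N-1)(\varepsilon+\varepsilon')+\eta+\eta'.$$

**Proof.** Suppose an entry of $D=p-p'$ exceeds the bound. List the regions by decreasing $D_i$. Let $S$ consist of those before the first gap larger than $\varepsilon+\varepsilon'$, or of all regions if there is no such gap. Then $D_i>\eta+\eta'$ on $S$, so the corresponding flows $x,x'$ have $y(S)<y'(S)$.

A route entering $S$ has $s_e(p')>s_e(p)+\varepsilon+\varepsilon'\ge\varepsilon'$, so $x'$ does not use it. Likewise $x$ uses no route leaving $S$. Hence $y'(S)\le0\le y(S)$, a contradiction. The bound on $p'-p$ follows by symmetry. ∎

## 3. An algorithm for a linear subproblem

Consider a digraph with $n$ nodes and $m$ arcs, with integer costs $|c_e|\le U$. A root node 0 is joined to every other node by arcs of cost $U$ in both directions. Assume $m,U\le N^{O(1)}$ and, repeating arcs if necessary, $m\ge N$. For an arbitrary rational vector $d$ with sum zero, the subproblem is

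$$\text{(L):}\qquad\text{maximize } d\cdot u\quad\text{subject to } u_0=0,\quad u_j-u_i\le c_e\ \text{ for all } e=(i,j).$$

We use three deterministic results. They hold, for some $\gamma=N^{o(1)}$, on graphs of size $O(m)$ with integer data bounded by $N^{O(1)}$. The two dynamic structures take time $m\gamma$ to initialize and amortized time $\gamma$ per update.

**(F1)** [4, 6] A minimum cost flow and integer optimal node prices can be found in time $m\gamma$. In particular, a system of difference constraints can be solved in integers or shown to be infeasible.

**(F2)** [5, Section 3] Give each arc a positive length and a gradient. Arcs may be traversed backward, which reverses the sign of the gradient. The *ratio* of a closed walk is its total gradient divided by its total length, both summed along the walk. Under arc insertions and deletions, one can explicitly maintain a forest whose edges are copies of arcs, at most $\gamma$ copies of each. After each update one can report a closed walk, given by at most $\gamma$ forest paths and single arcs, whose ratio is at most $1/\gamma$ times the (nonpositive) minimum ratio.

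**(F3)** [13, Theorem 1.1] In an undirected graph with positive lengths, under insertions and deletions of edges and terminals, one can maintain a graph of size $(k+1)\gamma$ containing the $k$ terminals. Distances between terminals in this graph are between 1 and $\gamma$ times the true distances.

Given lengths $\ell$, let $W(d)$ be the minimum of $\sum\ell_e|h_e|$ over flows $h$ of unrestricted sign with net inflow $d$. A *plan* for $d$ is a positively weighted family of forward and backward arc traversals with net inflow $d$. Its length is the weighted sum of their lengths. To *draw* from a plan is to choose a traversal with probability proportional to weight times length.

**Lemma 2.** *There is a structure, called a router, that is initialized in time $mN^{o(1)}$ and accepts a change of one length in amortized time $N^{o(1)}$. Given $d$ with $k$ nonzero entries, it constructs a plan of length at most $N^{o(1)}W(d)$ in amortized time $kN^{o(1)}$. Until the next change or request, it can draw from the plan, or report its net flow on a given arc, in time $N^{o(1)}$.*

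**Proof.** Round the entries of $d$ other than at the root to multiples of $\|d\|/N^C$, and send the remainders along root arcs. Since $W(d)\ge\|d\|$, this costs at most $W(d)$ for a large constant $C$.

Make the support terminals in (F3), and solve the rounded routing problem on the small graph by (F1). Decompose the solution into paths with dynamic trees [16], recording only endpoints and amounts. This gives $kN^{o(1)}$ shipments whose total of amount times distance is $O(\gamma W(d))$.

Keep a copy of (F2) with zero gradients. For a shipment from $i$ to $j$, temporarily insert an arc $(j,i)$ of length 1 and gradient $-1$. The reported walk crosses it a net number $r\ge1$ of times and has length at most $2\gamma r\operatorname{dist}(i,j)$. With weight $1/r$ and the new arc omitted, the walk carries one unit from $i$ to $j$.

Accumulate the weights, separately for the two directions, on the edges of the forest of (F2) using top trees [2]. These support addition along a path, path sums and weighted sampling in polylogarithmic time. Weights of single arcs, and of edges leaving the forest, go into an explicit table. The flow on an arc is read from the table and its at most $\gamma$ copies. Time stamps erase the old weights at the next request. ∎

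Enlarge $\gamma$ so that $\gamma\ge\ln N$ and plans have length at most $\gamma W(d)$. For the rest of the paper let

$$B=\left\lceil\exp\sqrt{\ln N\,\ln\gamma}\right\rceil .$$

Both $B$ and $\gamma^{O(\log_BN)}$ are $N^{o(1)}$.

The algorithm below combines the barrier method of [5, 6] with contraction in the manner of Orlin [14]. Updating sampled arcs instead of a whole path is an idea used in [3].

Put $X=m^2$ and $\ell_0=1/(100m^2UX)$. A rational $\kappa=N^{-o(1)}$ is chosen in the proof, and $\alpha=\kappa/4$. Each arc has a weight $w_e$. It is *free* while $w_e<X$, and *fixed* thereafter.

- A free arc has length $\ell_e$ equal to $1/w_e$ rounded up to a multiple of $\ell_0$, and gradient $g_e=c_e-\ell_e$.
- A fixed arc has $\ell_e=\ell_0$ and $g_e=c_e$.

These numbers are integers in units of $\ell_0$. The components of the graph of fixed arcs are called *groups*.

**Algorithm B1**

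*Step 0.* Test feasibility by (F1). Set all $w_e=1/(3U)$.

*Step 1.* Let $\Delta=\max|d(K)|$ over groups $K$. If $\Delta=0$, use (F1) to find a feasible integer $u$ making all fixed arcs tight, and stop. Otherwise begin a *stage*. On one node of each group $K$ not containing the root, place $d(K)$ rounded toward zero to a multiple of $\ell_0\Delta$. Balance these amounts at the root, and call the result $\tilde d$.

*Step 2.* If the walk reported by (F2) has ratio at most $-\kappa$, draw from that walk. Otherwise a *stall* occurs: draw from the plans for $\tilde d$ described below.

*Step 3.* If the traversal drawn is of a free arc $e$ and is not void (see below), replace $w_e$ by $\max\{1/(3U),\,w_e\pm\alpha/\ell_e\}$, with the sign of the traversal. If every group now has $|d(K)|\le\Delta/2$, go to step 1. Otherwise go to step 2.

*Notes on computational details*

*Step 1.* The groups are kept in a heap. Let $k$ be the number of nonzero entries of $\tilde d$. Fewer than $2n$ groups are ever formed. A group without the root contributes only while $\ell_0\Delta\le|d(K)|\le\Delta$, and $\Delta$ at least halves between stages. So the values of $k$ sum to $O(n\log N)$.

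*Step 2.* We use a randomized version of the rebuilding in layers of [6]. Let $L\ge1$ be least with $B^L\ge k$. Each level $0,\dots,L$ has its own router, which is kept from stage to stage and receives pending length changes only when used. At a stall choose $I\in\{0,\dots,L\}$ with $\Pr(I\ge i)=B^{-i}$, except that $I=L$ at the first stall of a stage. Rebuild levels $I,\dots,0$ in that order. Let $t_i$ be the time when level $i$ was last rebuilt.

Level $L$ holds a plan $h^L$ for $\tilde d$, with net flow $P^L$. To rebuild level $i<L$, delete from $P^{i+1}$ its entries on arcs modified since $t_{i+1}$. Obtain a plan $h^i$ for the net inflow of the deleted part, and add it to the remaining part to get $P^i$. These flows are implicit, and their entries are read from the routers.

We draw from the union of $h^0,\dots,h^L$, using for each plan the lengths at its construction. A traversal in $h^i$ is *void* if its arc has been modified since $t_i$. The other traversals add up to $P^0$, which has net inflow $\tilde d$.

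A modified arc takes part in an expected $O(B)$ rebuildings of level $i$ before level $i+1$ is rebuilt. Level $L$ is rebuilt with probability at most $1/k$. Hence the expected cost is $N^{o(1)}$ per iteration, plus $mN^{o(1)}$ in all.

**Lemma 3.** *In $mN^{o(1)}$ operations one can decide whether* (L) *is feasible and, if it is, find an integer optimum with probability at least $1-N^{-3}$.*

**Proof.** Fix an integer optimum $u^*$, with integer slacks $r_e=c_e+u^*_i-u^*_j\in[0,3U]$. Let

$$\Phi=\sum_e\bigl(r_ew_e+\ln(2X/w_e)\bigr).$$

All terms are nonnegative, and initially $\Phi=O(m\log N)$. While $\Phi<X$, every fixed arc has $r_e=0$. If the algorithm stops in that condition its answer is optimal, because $u-u^*$ is constant on each group and every $d(K)$ is zero. We analyze the run only until $\Phi\ge X$, and up to an arbitrary finite horizon.

*Effect of a draw.* We have $1-\alpha\le1/(\ell_ew_e)\le1$ on free arcs, and raising a weight to $1/(3U)$ cannot increase $\Phi$. Since $-\ln(1+t)\le-t+t^2$ for $|t|\le\frac12$, an update with sign $\sigma$ changes $\Phi$ by at most $\sigma\alpha(r_e-\ell_e)/\ell_e+2\alpha^2$. Suppose we draw from a family of total length $C$ whose nonvoid part has net flow $h$ and net inflow $d'$. The expected change is then at most

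$$\frac{\alpha}{C}\,(g\cdot h-d'\cdot u^*)+2\alpha^2. \tag{2}$$

For a walk of ratio at most $-\kappa$, this is at most $-\alpha\kappa/2$.

*The gap at a stall.* Put $\mu=\gamma\kappa$; our choice will give $\mu\le1/8$. At a stall no closed walk has ratio below $-\mu$. Hence there are prices $v$, with $v_0=0$, such that

$$|g_e-(v_j-v_i)|\le\mu\ell_e\qquad\text{for all } e=(i,j). \tag{3}$$

Choose $v$ by any fixed rule, and put $D=u^*-v$ and $G=\tilde d\cdot D$. We claim that

$$W(\tilde d)\le4G,\qquad \Delta/(5X)\le G\le4nU\Delta. \tag{4}$$

By (3), $\|D\|\le3U$, and $D$ changes by at most $\ell_0$ across a fixed arc. Let $D'$ take, throughout each current group, the value of $D$ at one of its nodes. Then $\|D-D'\|\le n\ell_0$. On a free arc with $r_e=0$, (3) gives $D'_j-D'_i\ge\ell_e/2\ge1/(2X)$.

By linear programming duality there is a flow $f\ge0$ with net inflow $d$ on the arcs with $r_e=0$. Some group has $|d(K)|>\Delta/2$, so

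$$G':=d\cdot D'\ \ge\ \frac12\sum_{e\text{ free}}f_e\ell_e\ \ge\ \frac1{2X}\sum_{e\text{ free}}f_e\ \ge\ \frac{\Delta}{4X}.$$

Also $G'\le3nU\Delta$, and $|G-G'|\le(2n^2+6nU)\ell_0\Delta\le G'/5$.

To route $\tilde d$, keep $f$ on the free arcs, at cost at most $2G'$. The remaining imbalances total at most $2n\Delta+4XG'$. Collect them within groups at cost at most $n\ell_0$ per unit. At most $2n\ell_0\Delta$ is left, and this goes to the root at cost at most $3U$ per unit. The total is at most $3G'$, which proves (4).

Let $C_i$ be the total length of $h^i,\dots,h^L$, with $C_{L+1}=0$. The demand presented to level $i$ can be met by routing $\tilde d$ and reversing the undeleted part of $P^{i+1}$. Therefore

$$C_i\le C_{i+1}+\gamma\bigl(4G(t_i)+C_{i+1}\bigr),\qquad\text{and so}\qquad C_0\le(6\gamma)^{L+1}\max_iG(t_i). \tag{5}$$

By (2) and (3), the expected change of $\Phi$ at a stall is at most $2\alpha\mu-\alpha G/C_0$.

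*Many stalls are useful.* The *class* of a stall is $\lfloor\log_2G\rfloor$. By (4), the classes within a stage lie in an interval of length $R=O(\log N)$. Consider a stall other than the first of its stage, before $I$ is chosen. Let $M_i$ be the largest class at the times $t_i,\dots,t_L$. Call the stall *$i$-good* if its class is at least $M_i$, and regard all these stalls as $(L+1)$-good. Let $n_i$ be the expected number of $i$-good stalls in the stage.

The number $M_i$ changes only if $I\ge i$, which has probability $B^{-i}$. It can rise only at an $i$-good stall, and then by at most $R$. At a stall that is $(i+1)$-good but not $i$-good, the event $I\ge i$ lowers it by at least 1. Thus

$$B^{-i}(n_{i+1}-n_i)\le R+RB^{-i}n_i,$$

and consequently $n_{L+1}\le(R+1)^L(n_1+2B^L)$.

Let $\Gamma=2(6\gamma)^{L+1}$ and $\Lambda=(R+1)^L$, evaluated at the largest possible $L$. Both are $N^{o(1)}$. By (5), $G/C_0\ge1/\Gamma$ at a 1-good stall. Choose $\kappa$ so that $\mu=1/(4\Gamma\Lambda)$.

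If the expected number of stalls in all stages is $S$, the expected number of 1-good stalls is at least $S/\Lambda-O(Bn\log N)$. The stalls therefore contribute at most $-2\alpha\mu S+O(Bn\log N)$ to the expected change of $\Phi$. For the total number $T$ of iterations we obtain

$$\mathbb E\,\Phi_{\rm final}+\tfrac12\alpha\kappa\,\mathbb E\,T=O(Bm\log N).$$

This holds for every horizon. So $\Phi$ reaches $X$ with probability $o(1)$, and $\mathbb E\,T\le mN^{o(1)}$. By Markov's inequality, a run cut off after $mN^{o(1)}$ operations gives an optimum with probability at least $1/2$. Take the best feasible answer of $O(\log N)$ runs. ∎

Until the proof of Theorem 1 we argue as though this procedure always returned an optimum.

## 4. A price refining algorithm

The next algorithm first measures the error of a price vector and then reduces it. The measuring step plays the part of Végh's error computation [18]. The reduction uses piecewise linear approximation, as in Hochbaum and Shanthikumar [11].

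**Algorithm B2** (input: a network $J$ and prices $p$)

*Step 1.* Find $\varepsilon_0$ such that $p$ is an $\varepsilon_0$-equilibrium, with $\varepsilon_0$ at most $N$ times the least possible value. If $\varepsilon_0=0$, return $(p,0)$.

*Step 2.* For $\tau>0$, form $J_\tau$ by raising each arc cost until its slack at $p$ is a multiple of $\tau$, and then by a further $\tau$. Among the values $\tau=2^{-j}\varepsilon_0$, $0\le j\le\lceil\log_2(4N^{11})\rceil$, choose the smallest for which (D) is feasible on $J_\tau$. Put $u=p$, and let $R$ be the least number $2^j\tau$ that is at least $5N\varepsilon_0$.

*Step 3.* Replace the $i$th term of (D) by its linear interpolant at the points $u_i+jR/2$, $|j|\le4$. Minimize subject to the constraints of $J_\tau$, within distance $2R$ of $u$. Replace $u$ by the solution and halve $R$. Repeat until $R=\tau$, and return $(u,4\tau)$.

*Notes on computational details*

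*Step 1.* Price each hub at the least value of price plus cost over its entering arcs. Its entering arcs then have nonnegative slack, and each leaving arc has the least slack of the routes through it. Let $\nu\ge0$ be the largest violation of a route constraint.

For $t\ge\nu$, let $\rho(t)$ be the minimum of $\max_i|p_i-a_i+b_iy_i|$ over flows that are conserved at hubs and use only arcs of slack at most $t$. Then $p$ is a $\max\{2t,\rho(t)\}$-equilibrium. Conversely, if $p$ is an $\varepsilon$-equilibrium, then $\nu\le\varepsilon$ and $\rho(2\varepsilon)\le\varepsilon$.

We construct a nonincreasing $\hat\rho$ with $\rho\le\hat\rho\le N\rho$. For $\varepsilon_0$ we can then take the minimum of $\max\{2t,\hat\rho(t)\}$, where $t$ ranges over $\nu$ and the larger arc slacks. Binary search finds it with $O(\log N)$ evaluations.

Put $\delta_i=\beta_i(a_i-p_i)$, and $\delta=\beta=0$ at hubs. By Hoffman's circulation theorem, $\rho(t)\le\varepsilon$ exactly when

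$$\delta(S)\le\varepsilon\beta(S)\ \text{ if no usable arc enters } S,\qquad -\delta(S)\le\varepsilon\beta(S)\ \text{ if no usable arc leaves } S.$$

The two conditions are symmetric, so consider the first. Number the regions by increasing $\beta_i$. Let $V_k$ be the maximum of $\delta(S)$ over sets that no usable arc enters and that contain no region beyond the $k$th. Then $\max_kV_k/\beta_k$ is at least every ratio $\delta(S)/\beta(S)$, as one sees by taking $k$ to be the last region in $S$. It is at most $N\rho(t)$, since $\beta(S)\le N\beta_k$. The larger of the estimates for the two conditions is $\hat\rho(t)$.

The $V_k$ are found by the usual nesting argument for parametric cuts (see [9]). Suppose $S,S'$ are optimal for $k<k'$. Then $S\cap S'$ is admissible for $k$, $S\cup S'$ is admissible for $k'$, and their values sum to $\delta(S)+\delta(S')$. So both are optimal. We may therefore solve for the middle index, and continue inside its optimal set for smaller indices and outside it for larger ones. The undecided node sets in one round are disjoint. Each of the $O(\log N)$ rounds is thus a single problem (L) in 0–1 variables, of size proportional to that of $J$.

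*Steps 2 and 3.* Measure prices from $p$ in units of $\tau$. All regional prices considered are then bounded by $N^{O(1)}$, and hub prices can be taken in a comparable range. Slacks may therefore be capped at a sufficiently large $U=N^{O(1)}$ without effect. Each rounding takes $O(\log N)$ comparisons.

An interpolant is a linear function plus positive multiples of terms $\max\{u_i,\text{constant}\}$. Each such term is represented by a new variable with two difference constraints. Hence each pass through step 3 is a problem (L).

**Lemma 4.** *On a network of size $m\le N^{O(1)}$, Algorithm* B2 *takes $mN^{o(1)}$ operations. It returns $(p',\varepsilon')$ such that $p'$ is an $\varepsilon'$-equilibrium. If $p$ is an $\varepsilon$-equilibrium and $J$ has some $\xi$-equilibrium, then*

$$\varepsilon'\le\max\{N^{-10}\varepsilon,\ 8\xi\}.$$

**Proof.** The operation count follows from the notes and Lemma 3.

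Route costs in $J_\tau$ exceed those in $J$ by between $\tau$ and $4\tau$. So $J_\tau$ is feasible when $\tau=\varepsilon_0$, and whenever $\tau\ge\xi$. The chosen value therefore satisfies $4\tau\le\max\{N^{-11}\varepsilon_0,8\xi\}$, and $\varepsilon_0\le N\varepsilon$.

Let $p^\circ$ be the equilibrium prices of $J_\tau$. They are a $4\tau$-equilibrium of $J$, so initially $\|u-p^\circ\|\le R$ by Lemma 1. Suppose this holds before a pass through step 3, and let $u'$ be the solution found. Some subgradient of the interpolated objective certifies its optimality. The $i$th entry of that subgradient has the form $\beta_i(\zeta_i-a_i)$ with $|\zeta_i-u'_i|\le R/2$. Hence $u'$ solves (D) on $J_\tau$, within the box, for the intercepts $a'=a+u'-\zeta$.

By Lemma 1, the solution for $a'$ without the box is within $R/2$ of $p^\circ$. It therefore lies in the box and equals $u'$. This proves the invariant for $R/2$.

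After the last pass, $u$ is an exact equilibrium of $J_\tau$ with intercepts moved by at most $\tau$. It is thus a $4\tau$-equilibrium of $J$. ∎

## 5. A route thinning algorithm

Call a route *live at $t\ge0$* if $s^*_e\le t$. As prices become more accurate we can recognize the live routes for smaller $t$. We first define a measure of this progress.

Give the regions random ranks $1,\dots,N$, and give the routes an independent random order of priority. Let $T_t$ be the minimum spanning forest, under that order, of the routes live at $t$, with directions ignored.

The *leader* of region $i$ at $t$ is the region of least rank among $i$ and its neighbors along live routes (compare Cohen [7]). The *link* of $i$ is the live route joining it to its leader, the outgoing one if both are live. A region that is its own leader has no link. For a route $e$, let $\omega_t(e)$ be the larger of the ranks of the leaders of its ends, divided by $N$. This weight lies in $[1/N,1]$ and can only grow as $t$ falls.

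A region *changes* in $(t,\theta]$ if its links at $t$ and $\theta$ differ. This happens exactly when its link at $\theta$ is not live at $t$. A route live at $\theta$ *changes* if it is not live at $t$ or one of its ends changes. Nothing changes if $t\ge\theta$.

To each positive value $u$ taken by $s^*$, assign a charge for passing from $u$ to just below $u$. The charge is the sum of:

- the number of regions that change;
- the number of routes of $T_u$ that cease to be live;
- the weights $\omega_u(e)$ of the routes that change.

Let $\Pi(t,\theta)$ be the total charge of the values in $(t,\theta]$. It is used only in the analysis.

**Lemma 5.** *The expectation of $\Pi(0,\infty)$ is $O(N\log^3N)$.*

**Proof.** For each region $i$, list $i$ first and then its neighbors in the order in which they become joined to it as $t$ increases. Break ties by index. The lists do not depend on the ranks, and a leader is always the minimum of a prefix.

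The number of prefix minima in a list is a sum of independent indicators with total mean at most $1+\ln N$. The least rank among $k$ entries exceeds $r$ with probability at most $e^{-kr/N}$. So, except with probability $N^{-5}$, every list has $O(\log N)$ prefix minima, and every prefix of length $k$ contains a rank that is $O(N\log N/k)$. The exception is negligible because $\Pi=O(N^4)$ always.

Each region, and hence each route, then changes $O(\log N)$ times. If the ends of a route occupy positions $k$ and $k'$ in each other's lists, its weight while live is $O((1/k+1/k')\log N)$. These bounds sum to $O(N\log^2N)$ over all routes. This accounts for the first and third parts of the charge.

For the second part, insert the routes in order of increasing $s^*$, with independent priorities uniform in $[0,1]$. It suffices to count the routes that enter the minimum forest on insertion. A route with priority in $(x,2x]$ enters only if earlier routes of priority at most $x$ do not connect its ends. Given that condition, its priority is equally likely to be at most $x$, in which case it merges two components of those routes. There are fewer than $N$ such mergers. So each dyadic interval of priorities contributes at most $N$ in expectation, and priorities below $N^{-2}$ contribute at most 1. ∎

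From now on the ranks and priorities are fixed. Suppose we know the links at $\theta$ and have a set $E$ of routes live at $\theta$. A *thinning* of $E$ with parameter $z\ge1$ consists of the following operations.

(a) Sample each $e\in E$ independently with probability $\omega_\theta(e)/z$. Regions with the same leader form a *cluster*. Join the clusters by a spanning forest of the sampled routes, and call the resulting sets of regions *blocks*.

(b) For a region $i$ with leader $l$, let $o_i$ be the value of $p_i-p_l$ that makes its link tight, or 0 if it has no link. Set $q_i=Q_l+o_i$, choosing the cluster constants $Q_l$ so that the forest routes in (a) are tight at $q$.

(c) From the routes of $E$ lying within blocks, set aside the $Nz$ with largest $|s_e(q)|$, or all of them if there are fewer. Call the rest $F$.

(d) In each block, let $A^+$ be the regions with at least $z$ routes of $F$ leaving, and $A^-$ those with at least $z$ entering. If both are nonempty, create a hub with an arc of cost $-q_i$ from each $i\in A^+$ and an arc of cost $q_j$ to each $j\in A^-$. Remove from $E$ the routes of $F$ going from $A^+$ to $A^-$.

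A hub may offer routes that do not exist. The next lemma limits the harm they can do. Call the thinning *safe down to $t$* if $\Pi(t,\theta)\le z/10$ and no sampled route changes in $(t,\theta]$. It is then also safe down to any larger $t$.

**Lemma 6.**

(i) *The expected number of routes left in $E$ is at most $3Nz\log_2N$.*

(ii) *If $\Pi(t,\theta)\le z/10$, the thinning is safe down to $t$ with probability at least $0.9$.*

(iii) *Suppose it is safe down to $t$, and put $D=p^*-q$. Then $|D_i-D_j|\le3Nt$ for regions of the same block that do not change in $(t,\theta]$. Every new hub route has slack at least $-11Nt$ at $p^*$. Every removed route that is tight at $p^*$ has a parallel hub route of slack at most $4Nt$.*

**Proof.** (i) We use the sampling argument of Karger, Klein and Tarjan [12]. Routes with $2^j\le N\omega_\theta(e)<2^{j+1}$ meet fewer than $2^{j+1}$ clusters. Examine these routes in turn. One whose ends are not yet connected is sampled with probability at least $2^j/(Nz)$, and there can be at most $2^{j+1}$ such successes. So an expected $2Nz$ or fewer of them join different blocks. Within blocks, at most $Nz$ routes are set aside and at most $2Nz$ routes of $F$ survive. Summing over $j$ gives the bound.

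(ii) The sampling probabilities of the routes that change sum to at most $\Pi(t,\theta)/z$.

(iii) If $i$ does not change and has leader $l$, then $D_i$ is within $t$ of $p^*_l-Q_l$. For every route $e=(i,j)$,

$$s^*_e-s_e(q)=D_i-D_j. \tag{6}$$

A forest route is live at $t$, has unchanged ends, and is tight at $q$. So the numbers $p_l^*-Q_l$ of adjacent clusters differ by at most $3t$. The first assertion follows.

By (6), an unchanged route within a block has $|s_e(q)|\le4Nt$. Fewer than $Nz$ routes change, because each contributes at least $1/N$ to $\Pi$. Hence $|s_e(q)|\le4Nt$ throughout $F$.

The hub route from $i\in A^+$ to $j\in A^-$ has slack $D_i-D_j$ at $p^*$. With (6), this gives the last assertion. Fewer than $z$ regions change, so $F$ contains routes $(i,j')$ and $(i',j)$ with $i'$ and $j'$ unchanged. Using (6) and $s^*\ge0$,

$$D_i-D_j=(D_i-D_{j'})+(D_{j'}-D_{i'})+(D_{i'}-D_j)\ge-4Nt-3Nt-4Nt.\qquad∎$$

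The main procedure is recursive. A call at level $h$ receives prices $p$, a threshold $\theta$, links, a route set $E$, and the *chain* of thinnings made by the calls above it. It treats $e$ as live when $s_e(p)\le\theta$.

**Algorithm B3**

*Step 0.* If $h>0$, go to step 1. Otherwise, tie together two regions whenever they share a block in a thinning of the chain and both still have the links they had at that thinning. Such a tie prescribes the price difference given by that thinning's $q$. Take a spanning forest of the ties, and extend it by Kruskal's algorithm on $E$ in order of priority, prescribing that the added routes be tight. Return the prices $p'$ that have these differences and satisfy $\sum\beta_i(a_i-p'_i)=0$ on each component.

*Step 1.* Thin $E$ with $z=B^h$, and append the thinning to the chain. If more than $60Nz\log_2N$ routes are left, return $p$. Otherwise let $J$ consist of the routes left and all hubs in the chain. Let $(\bar p,\bar\varepsilon)$ be the result of B2 on $(J,p)$.

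*Step 2.* Perform $21B$ rounds of (a)–(c), and then return $\bar p$.

(a) Choose $k$ uniformly from $1,\dots,N^4$. If $10Nk\bar\varepsilon<\theta$, set $(p',\theta')=(\bar p,10Nk\bar\varepsilon)$. Otherwise set $(p',\theta')=(p,\theta)$.

(b) Judging liveness by $(p',\theta')$, find the regions whose input links are no longer live. If there are more than $z$, end the round. Otherwise compute their new links by scanning their routes. Let $E'$ be the live routes that were left in step 1 or are incident with one of these regions.

(c) Call level $h-1$ with $p'$, $\theta'$, the updated links, $E'$ and the chain. Apply B2 to $J$ and the prices returned. If its error bound is less than $\bar\varepsilon$, replace $(\bar p,\bar\varepsilon)$ by its result.

A call is *proper* if the calls above it are proper and:

(P1) its test of liveness and its links are correct for $\theta$;

(P2) $E$ consists of live routes, and every other live route was removed by a thinning in the chain since which neither of its ends has changed.

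If a proper call judges liveness correctly in step 2(b), the call it makes is proper. Indeed, step 2(b) restores the live routes at every region that has changed.

**Lemma 7.** *Consider a proper call at level $h$. Let $t\ge0$ satisfy $\Pi(t,\theta)\le B^h/10$, and suppose the thinnings it receives are safe down to $t$. With probability at least $1/2$, the call returns prices within $N^3t$ of $p^*$.*

**Proof.** Let $h=0$. Since $\Pi(t,\theta)<1$, no region changes in $(t,\theta]$ and all of $T_\theta$ is live at $t$. By Lemma 6(iii), each tie prescribes a difference within $3Nt$ of the true one.

By (P2), the ends of every live route outside $E$ are tied. Each route added by Kruskal's algorithm is therefore first in priority among all live routes across some cut. It belongs to $T_\theta$ and has $s_e^*\le t$. So $p'-p^*$ varies by at most $3N^2t$ on each component.

No live route joins two components, so there is no equilibrium trade between them. By (1), $p^*$ satisfies the same balance equations as $p'$. The weighted mean of $p'-p^*$ on each component is thus zero, and the claim follows.

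Now let $h>0$, and put $\xi=11Nt$. By Lemma 6 and Markov's inequality, with probability at least $0.85$ the new thinning is safe down to $t$ and passes the size test. Assume this. Move the equilibrium flow on removed routes to the parallel hub routes. Lemma 6(iii) then shows that $p^*$ is a $\xi$-equilibrium of $J$.

Say the call is *finished* once $\bar\varepsilon\le8\xi$. It then stays finished, whatever happens in later rounds, and Lemma 1 gives $\|\bar p-p^*\|\le99N^2t\le N^3t$.

Consider a round that begins before the call is finished. By Lemma 1, the slacks at $\bar p$ are within $4N\bar\varepsilon$ of $s^*$. Each route can thus be misjudged for at most one value of $k$, and liveness is judged correctly with probability at least $1-N^{-2}$. In that case the round does not end in (b), because either $\theta'=\theta$ or $\theta'>t$, so that at most $z/10$ regions have changed.

Put $\Theta=\min\{\theta,10N^5\bar\varepsilon\}$, so that $\Theta\ge\theta'$. Let $t'$ be the least number at least $t$ with $\Pi(t',\Theta)\le z/(10B)$. The induction hypothesis applies to the lower call with $t'$. So, whatever happened in earlier rounds, with probability at least $0.49$ the lower call returns prices within $N^3t'$ of $p^*$. Call this a *success*.

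Those prices are a $3N^3t'$-equilibrium of $J$. After a success, Lemma 4 therefore gives

$$\bar\varepsilon\le\max\{3N^{-7}t',\ 8\xi\}.$$

If the call is still unfinished, then $t'>t$, and so $\theta\ge\Theta>t$. The new value $\Theta'$ of $\Theta$ then satisfies $t\le\Theta'\le30N^{-2}t'<t'$. By the choice of $t'$,

$$\Pi(\Theta',\Theta)>z/(10B).$$

The intervals $(\Theta',\Theta]$ of different successes are disjoint and lie in $(t,\theta]$, whose total charge is at most $z/10$. Hence $B$ successes finish the call.

The expected number of rounds needed is at most $B/0.49$, so $21B$ rounds suffice with probability at least $0.9$. Finally, $0.85\cdot0.9>1/2$. ∎

The case $t=0$ gives exact prices, and leads to the main result.

**Theorem 1.** *For rational data with $b_i>0$ and $c_e\ge0$, a randomized algorithm finds an exact equilibrium, whose routes of positive flow form a forest, in an expected $N^{2+o(1)}$ operations. Its answer is always correct, and all numbers it uses have length polynomial in that of the input.*

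**Proof.** *Prices.* Choose ranks and priorities, and let $H$ be least with $B^H\ge N\log^4N$. Call B3 at level $H$ with $p=a$, $\theta=\infty$, the corresponding links, all routes, and an empty chain. This call is proper. By Lemma 5, $\Pi(0,\infty)\le B^H/10$ with probability $1-o(1)$. Lemma 7 with $t=0$ then shows that the output is exactly $p^*$ with probability at least $1/2-o(1)$.

*Operations.* Every call at level $h$, proper or not, receives $O(NB^{h+1}\log N)$ routes. Its network $J$ has size $O(NB^h\log N+NH)$. At level 0 the ties are represented by $O(NH)$ pairs. Apart from lower calls, a call therefore costs $B^{h+1}N^{1+o(1)}$. There are at most $(21B)^{H-h}$ calls at level $h$, so the total is at most

$$(H+1)\,21^HB^{H+1}N^{1+o(1)}=N^{2+o(1)}.$$

Lemma 3 is used $N^{1+o(1)}$ times. With probability $1-o(1)$ none of these uses fails, and the actual run agrees with the one analyzed. An attempt that exceeds the operation bound, or meets a step it cannot execute, is abandoned.

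*Flows.* Given the output $p$, check that all slacks are nonnegative, and put $y_i=\beta_i(a_i-p_i)$. Give the tight routes independent auxiliary costs uniform in $\{1,\dots,N^5\}$. Solve (L) on these routes with $d=y$, an added root, and $U=N^6$.

If $p=p^*$, there is a flow on the tight routes with net imports $y$. The auxiliary minimum cost flow problem has optimal prices bounded by $N^6$, so the root constraints do not alter its value. By complementary slackness, the routes tight in the solution of (L) support a flow with net imports $y$.

There are fewer than $2N$ such routes with probability at least $1-N^{-N}$. To see this, fix any $2N$ routes. If they can all be tight at once, the costs on a spanning forest of them determine at least $N$ other costs. This has probability at most $N^{-5N}$, and there are at most $N^{4N}$ sets to consider.

A maximum flow computation on fewer than $2N$ routes takes $O(N^2\log N)$ operations [16]. Cancelling cycles, as in [10], leaves a forest after $O(N^2)$ more. We check (1) exactly, and begin a new attempt if anything has failed. The expected number of attempts is bounded by a constant.

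*Lengths of numbers.* The reference prices $q$ are signed sums of $O(N)$ costs. The prices returned at level 0 come from such sums and one weighted average per component. One use of B2 adds multiples of $\tau$ to the prices. Here $\tau$ is, up to a power of two with exponent $O(\log N)$, an arc slack or a sum of terms $\pm(b_k/b_i)(a_i-p_i)$. So each use increases the lengths of the numerators and of a common denominator by at most a fixed polynomial in the input length. There are polynomially many uses in an attempt. Within B1, $d$ enters only through sums, comparisons and rounding to $O(\log N)$ bits, and the weights and plans have polynomial length. ∎

The exponent is best possible. Let half of the regions have $a_i=1$ and the others $a_i=5/2$, and let every cost be 2. There is no trade. Lowering any one cost from the first half to the second to 1 changes the equilibrium and preserves the triangle inequality. An algorithm that is always correct must therefore read $\Omega(N^2)$ costs.

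## 6. Growing the equilibrium forest

Glassey's Algorithm A1 starts with no trade and maintains a forest of tight routes of positive flow, whose trees are called coalitions. A cycle of the algorithm selects two coalitions joined by a route of negative slack. It takes a route of least slack from the first to the second, going from a region with $y_i\le0$ to one with $y_j\ge0$, and raises the flow on it until it is tight. A coalition is split whenever one of its flows falls to zero. The selections are otherwise free, and Theorem 1 lets us make them well.

**Theorem 2.** *Suppose, in addition to the assumptions of Theorem 1, that all routes are present and the costs obey the triangle inequality. In an expected $N^{2+o(1)}$ operations one can construct a run of Algorithm* A1 *that reaches equilibrium in at most $N-1$ cycles and never splits a coalition.*

**Proof.** By the triangle inequality, a path of routes tight at $p^*$ can be replaced by a direct tight route. In the flow computation of Theorem 1 we may therefore use only routes from exporters to importers. Let $T$ be the resulting forest.

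On flows of unrestricted sign supported on a forest $S$, the function

$$\sum_i\bigl(a_iy_i-\tfrac12b_iy_i^2\bigr)-\sum_ec_ex_e$$

is strictly concave, and its maximizer makes the routes of $S$ tight. Call $S$ *positive* if all flows of this maximizer are positive. Then $T$ is positive.

Given a nonempty positive $S$, choose the route $e$ whose deletion lowers the maximum least. The flows on $S$ with value at least that lower maximum form an ellipsoid. It lies in the nonnegative orthant and touches the hyperplane $x_e=0$. An ellipsoid has only one tangent hyperplane at a boundary point, so the point of contact lies on no other coordinate hyperplane. Thus $S-e$ is positive.

If $e$ separates its tree into $K$ and $K'$, the loss from deleting it is $\frac12x_e^2\bigl(1/\beta(K)+1/\beta(K')\bigr)$. Each choice therefore takes $O(N)$ operations. Continue until no route is left.

Now insert the routes in the reverse order. Before each insertion, the prices differ from $p^*$ by a constant on every coalition. The next route $e$ is tight at $p^*$, so it has least slack among the routes from its first coalition to its second. That slack is negative, because the next maximizer has $x_e>0$. Its ends have the required signs, because $T$ runs from exporters to importers.

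As $x_e$ rises, the other flows move linearly between positive values, so no split occurs. After $|T|\le N-1$ cycles the equilibrium is reached. ∎

The run in Theorem 2 is derived from the equilibrium, so it does not give a local selection rule for A1. The algorithms have not been tested computationally. The factors hidden in $N^{o(1)}$ are large, and we do not know whether the bound of Theorem 1 can be attained without randomization.
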